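\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\half}{\tfrac12}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Online Boosting of Oblivious Learners\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online boosting when the weak learner is guaranteed to work only on sequences fixed in advance, while the booster faces an adversary who sees its predictions. Suppose the weak learner has edge $\gamma$, excess loss $S$ and failure probability $\delta$. We show that, up to logarithmic factors, black-box boosting with polynomial excess loss is possible if and only if the booster keeps $N^*=\sqrt{S/(\gamma^3\ln(1/\delta))}$ copies of the weak learner or stores $S/\gamma$ examples. There is no tradeoff between the two resources. With fewer stored examples and $N<N^*$ copies, the best attainable edge is $\tilde\Theta(N/N^*)$. The algorithm combines a potential based vote with differentially private updates. The lower bound uses a variational form of fingerprinting, and holds for boosters that restart, duplicate and retrain their weak learners at will.
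\end{abstract}

\section{Introduction}

Online boosting turns an online learner that is slightly better than random guessing into an accurate one. \citet{BKL}, following \citet{CLL}, gave this task a general theory. Their weak learner makes at most $(\half-\gamma)T+S$ mistakes in $T$ rounds. Their algorithm, Online BBM, reaches error rate $\epsilon$ with $O(\gamma^{-2}\ln\frac1\epsilon)$ copies of it, whatever the value of $S$.

That theory asks the weak learner to keep its guarantee against an \emph{adaptive} adversary, who chooses each example after seeing the earlier predictions. An algorithm that reuses its randomness, for instance by hashing features or tracking a random subset of experts, may have a guarantee only against an \emph{oblivious} adversary, who fixes the sequence in advance. When memory is scarce the difference is large. Sublinear regret with $n$ experts takes polylogarithmic memory against oblivious adversaries, and about $\sqrt n$ memory against adaptive ones \citep{PR}.

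Can a booster supply the missing robustness, and at what cost? Boosting on adaptive sequences remains an active subject \citep{NR}, but we know of no work that determines this cost. We determine it up to logarithmic factors. The governing quantity is
\begin{equation}\label{eq:Nstar}
N^*=\frac1{\gamma^2}\sqrt{\frac{\gamma S}{\ln(1/\delta)}},
\end{equation}
where $\delta$ is the failure probability of the weak learner. Our results are the following.
\begin{enumerate}
\item With $\tilde O(N^*)$ copies and no stored examples, a booster reaches any error rate with the optimal excess loss $O(S/\gamma)$.
\item With $N<N^*$ copies the best edge is $\tilde\Theta(N/N^*)$. It is linear in $N$, whereas an ordinary majority vote has edge about $\gamma\sqrt N$. Merely preserving the edge $\gamma$ takes about $\sqrt{S/(\gamma\ln(1/\delta))}$ copies.
\item Stored examples do not help until there are $\tilde\Omega(S/\gamma)$ of them. With $O(S/\gamma)$ stored examples, no copy needs to be kept between rounds.
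\end{enumerate}

Two known reductions make an oblivious algorithm robust. One uses a separate copy for each round \citep{GHM}; sketch switching \citep{BJWY} is a related method. The other aggregates copies with differential privacy \citep{HKMMS}, and was applied to prediction with experts by \citet{WZZ}. Table~\ref{tab:results} shows what they give when applied to Online BBM, restarted every $\tilde O(S/(\gamma\epsilon))$ rounds.

\begin{table}[t]
\caption{Copies needed for error rate $\epsilon$ against adaptive adversaries, with no stored examples. Here $\delta$ and the inverse of the booster's excess loss are polynomially small.}
\label{tab:results}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Method & Weak learner & Copies\\ \hline
Online BBM & adaptive & $\tilde O(1/\gamma^2)$\\ \hline
One Online BBM ensemble per round & oblivious & $\tilde O(S/(\epsilon\gamma^3))$\\
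Private vote of Online BBM ensembles & oblivious & $\tilde O(\sqrt{S/(\epsilon\gamma^5)})$\\
Algorithm~\ref{alg:main} (Section~\ref{sec:upper}) & oblivious & $\tilde O(\sqrt{S/\gamma^3})$\\
Lower bound (Section~\ref{sec:lower}) & oblivious & $\tilde\Omega(\sqrt{S/\gamma^3})$\\ \hline
\end{tabular}
\end{center}
\end{table}

Our algorithm takes from \citet{HKMMS} the idea of treating the random tapes of the copies as a private database, which rests on the generalization properties of privacy \citep{DFHPRR}. Like \citet{BTT}, it applies the sparse vector technique to a vote. What we add is a potential argument under which a single private test both hides the tapes and selects the examples that drive the boosting.

The lower bound is the main technical contribution. It uses the correlation scores of fingerprinting codes \citep{Tardos,HU,SU}. Square-root lower bounds are known for particular streaming and experts problems \citep{KMNS,PR}. Fingerprinting attacks a fixed sample, however, and a booster has a way around that. It can let disposable copies absorb the attack while other copies watch silently and learn from it. The weak learning guarantee then forces the silent copies to become immune. We overcome this by giving the weak learner a sequence of levels. The adversary solves an optimization problem in which attacking each level has a price, so a level is attacked only when the booster's prediction leaks information about it.

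\section{Setup and Assumptions}

Fix a domain $\mathcal X$ and a class $\mathcal C$ of functions from $\mathcal X$ to $\{-1,1\}$. A sequence of examples $(x_t,y_t)$ is \emph{realizable} if some $c\in\mathcal C$ has $y_t=c(x_t)$ for all $t$.

The prediction of an online learner is a function of its random \emph{tape}, the examples it has been fed, and the queried instance. A \emph{copy} of the learner is a tape together with a sequence of fed examples. A query does not change the copy. The learner is an \emph{oblivious weak learner} with parameters $(\gamma,S,\delta)$ if the following holds for every $T$ and every fixed realizable sequence of length $T$. When each example is queried and then fed, with probability at least $1-\delta$ the predictions satisfy
\begin{equation}\label{eq:weak}
\sum_{t=1}^T\1\{\hat y_t\ne y_t\}\le(\half-\gamma)T+S.
\end{equation}
We assume throughout that $\gamma\le\frac18$, $\delta\le\half$ and $S\ge\ln(1/\delta)/\gamma$. The last condition also appears in the lower bound of \citet{BKL}, and it says that $N^*\ge1/\gamma^2$.

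An \emph{adaptive adversary} chooses $(x_t,y_t)$ from its own coins and the booster's predictions $\hat y_1,\dots,\hat y_{t-1}$. Whatever those predictions are, its sequence must be realizable. The booster receives $x_t$, predicts $\hat y_t$, and then receives $y_t$. It has \emph{error rate} $\epsilon$ (or \emph{edge} $\half-\epsilon$) and \emph{excess loss} $S'$ if it makes at most $\epsilon T+S'$ mistakes in expectation, for every $T$, every weak learner with the given parameters, and every adaptive adversary.

An \emph{$(N,B)$-booster} treats copies and instances as black boxes. The instances available in a round are the current one and the stored ones. Both before and after predicting, the booster may perform any finite number of these operations:
\begin{itemize}
\item start a copy with a fresh independent tape, or duplicate an existing copy;
\item query a copy on an available instance;
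\item feed an available instance to a copy, with either label.
\end{itemize}
At the end of the round it keeps at most $N$ copies and at most $B$ available instances. The rest are lost for good. Its own memory and running time are unrestricted. Online BBM is an $(N,0)$-booster that never restarts or duplicates a copy.

The following theorem summarizes the paper.

\begin{theorem}\label{thm:main}
Let $N^*$ be as in \eqref{eq:Nstar}.
\begin{enumerate}
\item For every $\epsilon\in(0,\half)$, error rate $\epsilon$ and excess loss $O(S/\gamma)$ are attained by an $(N,0)$-booster with $N=O(N^*\ln\frac S{\gamma\epsilon})$, and by a $(0,B)$-booster with $B=O(S/\gamma)$.
\item For $1\le N\le N^*$, some $(N,0)$-booster has edge $\Omega\big(N/(N^*\ln\frac S\gamma)\big)$ and excess loss $O(S/\gamma)$.
\item Suppose an $(N,B)$-booster with $N\ge1$ has edge $2\beta>0$ and excess loss $S'\ge1$. Then
\[
N=\Omega\left(\frac{\beta N^*}{\ln^2(S'/\beta)}\right)\qquad\text{or}\qquad B+1=\Omega\left(\frac{S}{\gamma\ln(S'/\beta)}\right).
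\]
\end{enumerate}
\end{theorem}

The first part is Theorems~\ref{thm:strong} and~\ref{thm:buffer}, and the second is Theorem~\ref{thm:edge}. The third is Theorem~\ref{thm:lower} with $T=\lfloor S'/\beta\rfloor+1$.

\subsection{Discussion of the Oblivious Assumption}

The extra cost comes from the mismatch between the two kinds of adversary. If the booster's input is also fixed in advance, Online BBM already works with oblivious weak learners. The examples it passes to its $i$th copy then depend only on its own coins and on the earlier copies.

The failure probability, often suppressed in online boosting, decides whether robustness is expensive. Suppose a weak learner is available for every $\delta$ with excess loss $S_0+O(\ln(1/\delta)/\gamma)$. Choosing $\ln(1/\delta)=\max\{1,\gamma S_0\}$ gives $N^*=O(1/\gamma^2)$, so robustness costs only a logarithmic factor. If the guarantee is known only for polynomially small $\delta$, the cost is a factor $\tilde\Theta(\sqrt{\gamma S})$.

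\section{An Optimal Algorithm}

We first give a booster that uses $\tilde O(N^*)$ copies, and then prove that this many are needed.

\subsection{A Potential Based Vote with Private Updates}\label{sec:upper}

All copies are fed the same examples. A copy's \emph{score} $u$ is its number of correct predictions minus its number of mistakes on those examples. Its voting weight $w(u)$ and potential $\Phi(u)$ are
\[
w(u)=\min\{1,\max\{0,\gamma u/10\}\},\qquad \Phi(u)=\int_0^u w(a)\,da .
\]
Let $M=\lceil 2S/\gamma+5/\gamma^2\rceil=O(S/\gamma)$. The first lemma says that a successful copy contributes a lot to the vote, while a failed copy does little harm.

\begin{lemma}\label{lem:potential}
Feed a copy $m\le M$ examples. Let $z_s=1$ if it predicts the $s$th correctly and $z_s=-1$ otherwise, and let $u_s=z_1+\dots+z_s$. Then
\[
\sum_{s=1}^m w(u_{s-1})z_s\ \ge\ \gamma M\cdot\1\{m=M\text{ and \eqref{eq:weak} holds on these examples}\}-\frac{\gamma M}{20}.
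\]
\end{lemma}
\begin{proof}
Since $w$ is $\frac\gamma{10}$-Lipschitz, $\Phi(u_s)\le\Phi(u_{s-1})+w(u_{s-1})z_s+\frac\gamma{20}$. The sum is therefore at least $\Phi(u_m)-\gamma M/20$. For all $u$ we have $\Phi(u)\ge\max\{0,u-5/\gamma\}$. If $m=M$ and \eqref{eq:weak} holds, then $u_M\ge2\gamma M-2S$, so $\Phi(u_M)\ge\gamma M$.
\end{proof}

It is tempting to feed exactly the examples on which the vote is wrong. That sequence depends on the tapes, so \eqref{eq:weak} need not apply to it. Algorithm~\ref{alg:main} adds noise to limit the dependence. It has a parameter $q\in(0,1)$ and uses
\[
\eta=\sqrt{\frac{\ln(1/\delta)}{6M}},\qquad \alpha=\frac{16}\eta\ln\frac3q .
\]
We write $\Lap(b)$ for the Laplace distribution with scale $b$.

\begin{algorithm}[ht]
\caption{One phase of the booster. A new phase begins whenever one ends.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Start $N$ fresh copies $\WL^1,\dots,\WL^N$, with scores $u^i=0$.
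\FOR{each round $t$}
\STATE If this is the first round of the phase or the last round was hard, draw $\rho\sim\Lap(4/\eta)$.
\STATE Draw $\nu,\nu'\sim\Lap(8/\eta)$.
\STATE If $\max\{|\rho|,|\nu|,|\nu'|\}\ge\alpha/2$, predict a fair coin and end the phase. The round is \emph{aborted}.
\STATE Compute $v_t=\sum_i w(u^i)\WL^i(x_t)$. The vote is \emph{close} if $2\alpha-|v_t|+\nu\ge\rho$.
\STATE Predict $+1$ if the vote is close and $\sign(v_t)$ otherwise. Receive $y_t$.\label{line:predict}
\STATE The round is \emph{hard} if the vote is close or $-y_tv_t+\nu'\ge\rho$. Otherwise it is \emph{easy}.
\STATE If the round is hard, add $y_t\WL^i(x_t)$ to $u^i$ and then feed $(x_t,y_t)$ to $\WL^i$, for all $i$.
\STATE After the $M$th hard round, end the phase. It is \emph{complete}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given the past, a round is aborted with probability at most $3e^{-\alpha\eta/16}=q$. In every other round, $|\nu-\rho|$ and $|\nu'-\rho|$ are below $\alpha$. Hence
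\begin{equation}\label{eq:cases}
\begin{aligned}
\text{vote close}&\ \Longrightarrow\ |v_t|<3\alpha,\\
\text{vote not close}&\ \Longrightarrow\ |v_t|>\alpha,\text{ and the round is hard exactly when }y_tv_t<0.
\end{aligned}
\end{equation}

Section~\ref{sec:fewer} will use a \emph{cautious} version of line~\ref{line:predict}. It predicts a random sign whose mean is $v_t/(6\alpha)$ if the vote is close and $\sign(v_t)/6$ otherwise. The next lemma covers both versions. Its proof is in Appendix~\ref{app:privacy}.

\begin{lemma}\label{lem:privacy}
Fix a horizon $T$ and condition on everything before a phase begins. For each $i$, the probability that the phase is completed and $\WL^i$ violates \eqref{eq:weak} on the $M$ hard examples is at most $0.8$.
\end{lemma}

Let $\pi$ be the conditional probability that the phase is completed by time $T$. Summing Lemma~\ref{lem:potential} over the copies and applying Lemma~\ref{lem:privacy} gives
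\begin{equation}\label{eq:phase}
\E\Big[\sum_{\text{hard $t$ in the phase}}y_tv_t\Big]\ \ge\ \gamma NM(\pi-0.85).
\end{equation}

\begin{theorem}\label{thm:strong}
Run Algorithm~\ref{alg:main} with $q=\epsilon/(42M)$ and $N=\lceil60\alpha/\gamma\rceil=O(N^*\ln\frac S{\gamma\epsilon})$. Against any adaptive adversary it makes at most $\epsilon T+10M$ mistakes in expectation. For every $\delta'\in(0,1)$, it makes at most $\epsilon T+100M\ln(2/\delta')$ mistakes with probability at least $1-\delta'$.
\end{theorem}
\begin{proof}
By \eqref{eq:cases}, every hard round has $y_tv_t<3\alpha\le\gamma N/20$. Thus \eqref{eq:phase} gives $\pi\le0.9$ for every phase. Mistakes occur only in hard or aborted rounds, so a phase contains at most $M$ of them.

Let $P$, $X$ and $V$ count the phases, the complete phases and the aborted rounds up to time $T$. Then $P\le X+V+1$, $\E X\le0.9\,\E P$ and $\E V\le qT$. It follows that $\E P\le10(qT+1)$, which proves the first claim.

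For the second, put $\ell=\ln(2/\delta')$. We have $\E[2^V]\le e^{qT}$. Since $0.9e^{1/20}+0.1e^{-1}<1$, conditioning phase by phase also gives $\E[e^{X/20-(P-X)}]\le1$. By Markov's inequality, with probability at least $1-\delta'$ both $V\le2qT+2\ell$ and $X\le20(V+1+\ell)$. In that case $P\le42qT+100\ell$.
\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $\beta\in(0,\frac14]$ and $L=\lceil\log_2(T/\beta)\rceil$. Suppose that
\[
1\le N\le\frac{\beta N^*}{150L^2}\qquad\text{and}\qquad B+1\le\frac S{32\gamma L}.
\]
There are a target function and an oblivious weak learner for it, with parameters $(\gamma,S,\delta)$, such that the following holds. For every $(N,B)$-booster, some adaptive adversary forces $\Pr[\hat y_t\ne y_t]\ge\half-\beta$ in every round $t\le T$.
\end{theorem}

The weak learner in the proof checks whether the booster's past predictions are correlated with its own tape, and stops cooperating if they are. On a fixed sequence this rarely happens. We use the parameters
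\[
\bar p=4\gamma,\qquad W=\Big\lfloor\frac S{8\gamma L}\Big\rfloor,\qquad \lambda=\frac\beta{L\bar p},\qquad \zeta=\frac\lambda{2N},\qquad \theta_s=\ln\frac{4Ls^2}\delta .
\]
The hypotheses give $\bar p\le\half$, $W\ge S/(16\gamma L)$ and $B+1\le W/2$.

\paragraph{Instances.}
An instance with \emph{stamp} $t$ is a string
\[
x=(p_1,y_1,\hat y_1,\ \dots,\ p_{t-1},y_{t-1},\hat y_{t-1},\ p_t,y_t),
\]
where $p_s\in[0,\bar p]^L$ and $y_s,\hat y_s\in\{-1,1\}$. The target is $c(x)=y_t$. Set $p_{s,0}=0$. For $0\le j\le L$, the instance \emph{attacks level $j$} if $p_{t,j}<\bar p$. In particular, every instance attacks level $0$.

\paragraph{The weak learner.}
A tape consists of independent uniform variables $U_{s,j}\in[0,1]$, for $s\ge1$ and $0\le j\le L$. Given an instance, let $z_{s,j}=1$ if $U_{s,j}\le(1+p_{s,j})/2$, and $z_{s,j}=-1$ otherwise. Define
\[
\xi_{s,j}=\1\{p_{s,j}<\bar p\}\Big(\zeta\,y_s\hat y_s\,(z_{s,j}-p_{s,j})-\frac{\zeta^2}2\Big).
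\]
The tape is \emph{exposed} at time $t$ if $\xi_{s,j}+\dots+\xi_{s',j}\ge\theta_s$ for some $1\le j\le L$ and $1\le s\le s'<t$.

A copy has a \emph{record} $(x^\circ,y^\circ)$, where $x^\circ$ is initially the empty string. It also has a \emph{level} $j$ and a counter, both initially $0$. It answers a query $x$ with stamp $t$ by the first rule that applies:
\begin{enumerate}
\item[(a)] if $x=x^\circ$, answer $y^\circ$;
\item[(b)] if $x^\circ$ is not a prefix of $x$, or $j=L+1$, answer $c(x)$;
\item[(c)] if the tape is exposed at time $t$, answer $+1$;
\item[(d)] answer $c(x)z_{t,j}$.
\end{enumerate}
Feeding $(x,y)$ has no effect unless $x^\circ$ is a proper prefix of $x$. In that case $(x,y)$ becomes the record. If moreover $j\le L$ and $x$ attacks level $j$, the counter increases by one. When the counter reaches $W$, it is reset and the level increases by one.

\begin{lemma}\label{lem:valid}
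This is an oblivious weak learner for $\{c\}$ with parameters $(\gamma,S,\delta)$.
\end{lemma}
\begin{proof}
Fix a realizable sequence of length $n$. The records and levels do not depend on the tape. Mistakes are possible only on examples that become records. These have distinct stamps, and all are prefixes of the last record.

For that fixed string, the variables $\xi_{s,j}$ are independent, and $\E e^{\xi_{s,j}}\le1$ by Hoeffding's lemma. The maximal inequality for nonnegative supermartingales and a union bound show that the tape is ever exposed with probability at most $L\sum_s e^{-\theta_s}<\delta/2$.

Now omit rule (c). The mistakes are then independent. At most $(L+1)W$ records attack the current level, and each is misclassified with probability at most $\half$. Every other example is misclassified with probability at most $\half-2\gamma$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the number of mistakes is at most
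\[
(\half-2\gamma)n+2\gamma(L+1)W+\sqrt{\tfrac n2\ln\tfrac2\delta}
\ \le\ (\half-\gamma)n+\frac S2+\frac{\ln(2/\delta)}{8\gamma}
\ \le\ (\half-\gamma)n+S.\qedhere
\]
\end{proof}

\paragraph{Eligible tapes.}
The adversary will present $x_t=(h_t,p_t,y_t)$, where $h_t=(p_s,y_s,\hat y_s)_{s<t}$ is the actual history and $y_t$ is a fresh fair coin. We say that round $t$ attacks level $j$ if $x_t$ does.

A tape is \emph{held} in round $t$ if a copy with that tape was kept at the end of round $t-1$. At most $N$ tapes are held in a round. For $1\le j\le L+1$, a held tape is \emph{$j$-eligible} if it was held in at least $W/2$ earlier rounds that attacked level $j-1$.

\begin{lemma}\label{lem:eligible}
If in round $t$ a copy has level $j\ge1$ and has not been fed $x_t$, then its tape is held and $j$-eligible.
\end{lemma}
\begin{proof}
The copy has been fed $W$ distinct instances that attack level $j-1$ and have stamps below $t$. Suppose its tape was drawn in round $s$. From that round on, at most $B+1\le W/2$ distinct instances with stamp at most $s$ were ever available. So at least $W/2$ of the stamps lie strictly between $s$ and $t$. The tape was held in all those rounds, and in round $t$.
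\end{proof}

Let $K_{t,j}$ be the set of tapes that are held, $j$-eligible and unexposed in round $t$. Let $\mathcal F_t$ consist of everything that happened before round $t$, together with the entries $U_{s,j}$, $s<t$, of the tapes drawn so far. Then $\mathcal F_t$ determines $K_{t,j}$, and the entries $U_{t,j}$ are independent of $\mathcal F_t$. We use a superscript $k$ for the variables of tape $k$.

Consider the answers that the booster can get in round $t$ before it predicts. A copy that has been fed $x_t$ answers by rule (a) or (b), returning a label the booster supplied or one it already knows. Answers on stored instances, and answers by rule (c), do not depend on $(p_t,y_t)$. By Lemma~\ref{lem:eligible}, every other answer is one of the following:
\begin{itemize}
\item $y_tz^k_{t,0}$ for some tape $k$, where $z^k_{t,0}$ is a fair coin;
\item $y_tz^k_{t,j}$ for some $1\le j\le L$ and $k\in K_{t,j}$;
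\item $y_t$ itself, which requires an $(L+1)$-eligible tape.
\end{itemize}

\paragraph{The adversary.}
Suppose the strategy has been defined for the rounds before $t$. For a history $h$ of positive probability, let $G_h(p)$ be the value of $\E[y_t\hat y_t\mid h_t=h]$ that results from playing $p_t=p$. By the list above, $p$ acts only through the laws of at most $NL$ independent signs. Hence $G_h$ is a polynomial. The adversary plays
\begin{equation}\label{eq:adversary}
p_t\in\operatorname*{arg\,min}_{p\in[0,\bar p]^L}\ \Big\{G_{h_t}(p)+\lambda\sum_{j=1}^L(\bar p-p_j)\Big\},
\end{equation}
with ties broken in a fixed way. Only finitely many histories arise in each round.

This choice has two consequences. First, at $p=0$ all the signs $z^k_{t,j}$ are fair. The prediction is then independent of $y_t$ unless some tape is $(L+1)$-eligible. Comparing $p_t$ with $0$ in \eqref{eq:adversary} and averaging over histories gives
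\begin{equation}\label{eq:error}
\E[y_t\hat y_t]\le\beta+\Pr[\text{some tape is $(L+1)$-eligible in round $t$}].
\end{equation}
Second, if round $t$ attacks level $j\ge1$, then $p_{t,j}$ can be increased within the cube. Optimality therefore gives
\begin{equation}\label{eq:gradient}
\partial_jG_{h_t}(p_t)\ge\lambda .
\end{equation}

Let $A_j$ be the number of rounds up to $T$ that attack level $j$, so that $A_0=T$. Let $R_j$ be the number of tapes that are $j$-eligible in some round up to $T$. The next lemma shows that attacks on a level use up the tapes that have reached it.

\begin{lemma}\label{lem:trace}
For $1\le j\le L$, we have $\E A_j\le4N\lambda^{-2}(\theta_T+2)\,\E R_j$.
\end{lemma}
\begin{proof}
For a sign $z$, $\frac d{dp}\ln\frac{1+pz}2=\frac{z-p}{1-p^2}$. Differentiate the product law of the signs given $\mathcal F_t$, and then average given $h_t$. This yields the fingerprinting identity
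\[
(1-p_{t,j}^2)\,\partial_jG_{h_t}(p_t)=\E\Big[y_t\hat y_t\sum_{k\in K_{t,j}}(z^k_{t,j}-p_{t,j})\ \Big|\ h_t\Big].
\]
Suppose round $t$ attacks level $j$. By \eqref{eq:gradient}, $p_{t,j}\le\half$ and $|K_{t,j}|\le N$,
\[
\E\Big[\sum_{k\in K_{t,j}}\xi^k_{t,j}\ \Big|\ h_t\Big]\ \ge\ \frac34\zeta\lambda-\frac{N\zeta^2}2\ =\ \frac{\lambda^2}{4N}.
\]
In other rounds the sum is zero. Therefore
\begin{equation}\label{eq:drift}
\frac{\lambda^2}{4N}\,\E A_j\ \le\ \E\sum_k\ \sum_{t\le T:\,k\in K_{t,j}}\xi^k_{t,j}.
\end{equation}

At most $R_j$ tapes contribute to the right side. For each of them, the rounds in the inner sum form an interval $[s,s']$, because a lost tape never returns and neither eligibility nor exposure is ever undone. The tape is unexposed at time $s'$, so the terms before the last add up to at most $\theta_s\le\theta_T$. The last term is at most $2\zeta-\zeta^2/2\le2$. Thus each tape contributes at most $\theta_T+2$.
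\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Count the pairs consisting of a round that attacks level $j-1$ and a tape held in that round. This gives $R_jW/2\le NA_{j-1}$. By Lemma~\ref{lem:trace},
\[
\E A_j\ \le\ \frac{8N^2(\theta_T+2)}{\lambda^2W}\ \E A_{j-1}.
\]
Since $2^L\ge4T$, we have $\theta_T+2\le\ln(1/\delta)+3L\le5L\ln(1/\delta)$. The bound on $N$ now gives
\[
16N^2(\theta_T+2)\ \le\ \frac{80\,\beta^2S}{150^2\,\gamma^3L^3}\ \le\ \frac{\beta^2S}{256\,\gamma^3L^3}\ \le\ \lambda^2W .
\]
Hence $\E A_j\le\half\E A_{j-1}$, and $\E A_L\le2^{-L}T\le\beta$. No tape is $(L+1)$-eligible by time $T$ unless $A_L\ge1$, and this has probability at most $\beta$. By \eqref{eq:error}, $\E[y_t\hat y_t]\le2\beta$ for every $t\le T$.
\end{proof}

For a booster that never draws new tapes, as in \citet{BKL}, the logarithmic factors disappear and the failure lasts forever.

\begin{theorem}\label{thm:forever}
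Let $1\le N\le N^*/700$. There is an oblivious weak learner with parameters $(\gamma,S,\delta)$ such that the following holds. Suppose a booster uses only $N$ tapes, all drawn before the first round. Then, however many examples it stores, some adaptive adversary forces $\Pr[\hat y_t\ne y_t]\ge\frac14$ for every $t\ge1$.
\end{theorem}
\begin{proof}
Use the same construction with $L=1$ and $\beta=\frac14$. The standing assumptions give $W\ge S/(16\gamma)$. Let $K_{t,1}$ be the set of all unexposed tapes among the $N$. The fingerprinting identity still holds, since a sign that the booster does not read contributes zero.

Every interval in \eqref{eq:drift} now starts at $s=1$, and $\theta_1+2\le6\ln(1/\delta)$. So for every horizon,
\[
\E A_1\le24N^2\lambda^{-2}\ln(1/\delta)=6144\,\gamma^2N^2\ln(1/\delta)\le W/4 .
\]
No copy reaches level $2$ unless $A_1\ge W$, which has probability at most $\frac14$. The comparison that gave \eqref{eq:error} now gives $\E[y_t\hat y_t]\le\half$.
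\end{proof}

This weak learner reveals nothing about the current label during the first $W$ rounds. So excess loss $\Omega(S/\gamma)$ is necessary for any error rate $\epsilon\le\frac14$, and Theorem~\ref{thm:strong} is optimal in this respect too.

\section{Boosting with Fewer Copies}\label{sec:fewer}

Theorem~\ref{thm:lower} leaves two options to a booster that cannot afford $N^*$ copies: accept a smaller edge, or store examples. We show that it is tight for both.

\begin{theorem}\label{thm:edge}
Let $q=1/(20M)$ and $N_0=\alpha/\gamma=\Theta(N^*\ln\frac S\gamma)$, so that $N_0\ge N^*$. For $1\le N\le N_0$, the expected number of mistakes of the cautious version of Algorithm~\ref{alg:main} against any adaptive adversary is at most
\[
\Big(\frac12-\frac N{160N_0}\Big)T+\frac{NM}{12N_0}.
\]
\end{theorem}
\begin{proof}
Whether a round is hard does not depend on the coin used for its prediction. Average $y_t\hat y_t$ over that coin. By \eqref{eq:cases}, the result is $\frac16$ in an easy round, $0$ in an aborted round, and at least $y_tv_t/(6\alpha)$ in a hard round. For the last case, note that a hard round whose vote is not close has $y_tv_t<-\alpha$ and average $-\frac16$.

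Define $P,X,V$ as in the proof of Theorem~\ref{thm:strong}, and let $H\le MP$ be the number of hard rounds. Summing \eqref{eq:phase} over the phases and using $X\ge P-V-1$ gives
\[
\E\sum_{\text{hard }t}y_tv_t\ \ge\ \gamma NM\,\E[X-0.85P]\ \ge\ \gamma N\big(0.15\,\E H-M(qT+1)\big).
\]
In expectation at least $0.95\,T$ rounds are easy or hard, and $\frac16\ge\frac N{40N_0}$. Therefore
\[
\E\sum_{t=1}^Ty_t\hat y_t\ \ge\ \frac N{N_0}\Big(\frac{0.95\,T}{40}-\frac T{120}-\frac M6\Big)\ \ge\ \frac N{N_0}\Big(\frac T{80}-\frac M6\Big).
\]
The number of mistakes is $\half(T-\sum_ty_t\hat y_t)$.
\end{proof}

\begin{theorem}\label{thm:buffer}
For every $\epsilon\in(0,\half)$, some $(0,M)$-booster has error rate $\epsilon$ and excess loss $M$. In each round it runs $n=\lceil32\gamma^{-2}\ln(M/\epsilon)\rceil$ temporary copies, one at a time.
\end{theorem}
\begin{proof}
The booster keeps a list of the examples it has misclassified, and empties the list when its length reaches $M$. In round $t$ it runs $n$ fresh copies through the list, recording their scores. It predicts the sign of $\sum_iw(u^i)\WL^i(x_t)$.

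Let $\mu_t$ be the expectation of $y_tw(u)\WL(x_t)$ over a fresh tape. Call the round unlucky if $\mu_t>\gamma/4$ and the booster errs. By Hoeffding's inequality, this has probability at most $e^{-n\gamma^2/32}\le\epsilon/M$.

Every full list is a realizable sequence. Fix one and average Lemma~\ref{lem:potential} over an independent tape. This shows that its $M$ values $\mu_t$ sum to at least $(1-\delta)\gamma M-\gamma M/20>\gamma M/4$. So every full list contains an example from an unlucky round. The expected number of mistakes is thus at most $M(1+T\epsilon/M)$.
\end{proof}

The lower bounds concern black-box boosters, and the adversary in \eqref{eq:adversary} is not claimed to be efficient. We leave two questions open. The first is the exact logarithmic factors, in particular whether $\ln(1/\epsilon)$ must multiply $N^*$. The second is whether a booster that restarts its copies can use polynomially fewer than $N^*$ of them at all. By Theorem~\ref{thm:lower}, without stored examples its excess loss would have to be exponential in a power of $N^*/N$.

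\appendix

\section{Proof of Lemma~\ref{lem:privacy}}\label{app:privacy}

We use the privacy of the AboveThreshold mechanism \citep[Theorem~3.23]{DR}, rescaled as follows. Let $f_1,f_2,\dots$ be adaptively chosen functions of a database, each changing by at most $2$ when one entry is replaced. Draw $\rho\sim\Lap(4/\eta)$ and independent $\nu_1,\nu_2,\ldots\sim\Lap(8/\eta)$. Report whether $f_s+\nu_s\ge\rho$ for $s=1,2,\dots$, stopping at the first positive answer. Then replacing one entry changes the probability of each sequence of answers by a factor between $e^{-\eta}$ and $e^\eta$.

\begin{proof}
Fix the past and the adversary's coins. In the cautious version, write the prediction on a vote that is not close as $b_t\sign(v_t)$, where the $b_t$ are independent signs with mean $\frac16$, and fix these too. In the ordinary version put $b_t=1$.

Define an \emph{ideal phase}, which uses the same tapes and noise as the real one but differs in three ways.
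\begin{itemize}
\item It never aborts.
\item When the vote is not close, it reports the prediction $-b_ty_t$ if the round is hard and $b_ty_t$ otherwise.
\item In the cautious version, the mean $v_t/(6\alpha)$ used on close votes is clipped to $[-\half,\half]$.
\end{itemize}
By \eqref{eq:cases}, the two phases agree until the real one aborts. So it suffices to prove the lemma for the ideal phase.

Let the transcript $\tau$ consist of the outcomes of the threshold tests and the predictions on close votes. The second test of a round is performed only if the first is negative. The transcript determines all reported predictions, and hence all examples and which of them are fed. Given the transcript so far, the term $w(u^i)\WL^i(x_t)\in[-1,1]$ depends only on the $i$th tape. Replacing one tape therefore changes $2\alpha-|v_t|$ and $-y_tv_t$ by at most $2$.

The tests form at most $M$ runs of AboveThreshold. There are also at most $M$ randomized predictions on close votes. Each takes either value with probability at least $\frac14$, and replacing a tape changes this probability by at most $1/(6\alpha)$. The likelihood ratio is thus at most $1+2/(3\alpha)\le e^\eta$ in both directions.

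So $\tau$ is generated in at most $2M$ steps, each with a conditional likelihood ratio $\Lambda\in[e^{-\eta},e^\eta]$. We compose the steps through second moments, as in \citet{BS}. Under the law in its denominator, $\Lambda$ has mean $1$. Since $(e^\eta-\Lambda)(\Lambda-e^{-\eta})\ge0$, its second moment is at most $2\cosh\eta-1\le e^{\eta^2}$. Write $P_r$ for the law of $\tau$ given the tapes $r=(r_1,\dots,r_N)$. If $r$ and $r'$ differ in one tape, then
\[
\sum_\tau\frac{P_r(\tau)^2}{P_{r'}(\tau)}\ \le\ e^{2M\eta^2}\ =\ \delta^{-1/3}.
\]

Let $F(r_i)$ be the set of transcripts that have $M$ hard rounds and on whose hard examples the tape $r_i$ violates \eqref{eq:weak}. Obtain $r'$ from $r$ by redrawing the $i$th tape. A transcript drawn from $P_{r'}$ is independent of $r_i$, and its hard examples form a realizable sequence. The oblivious guarantee therefore gives $\E\,P_{r'}(F(r_i))\le\delta$. By the Cauchy--Schwarz and Jensen inequalities,
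\[
\E\,P_r(F(r_i))\ \le\ \sqrt{\delta^{-1/3}\ \E\,P_{r'}(F(r_i))}\ \le\ \delta^{1/3}\ <\ 0.8 .\qedhere
\]
\end{proof}

\end{document}
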